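# The Price of a Chain of Log-Concave Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Saremi, Park and Bach sample from a distribution on $\mathbb R^d$ by accumulating Gaussian measurements with a fixed noise level $\sigma$, each drawn by a Markov chain. Their guiding principle is "once log-concave, always log-concave". We determine how far this principle extends. Suppose only that the target becomes log-concave when smoothed at some level $\sigma_0$. Then every conditional density in the chain is log-concave if $\sigma\ge\sqrt d\,\sigma_0$, and this threshold is exact in every dimension. Below it, the worst-case time needed by Langevin inner loops is $\exp(\Theta(d\sigma_0^2/\sigma^2))$, up to polynomial factors. Our main result is the lower bound. It holds with exact scores and concerns the final output of a typical run: the first measurement has condition number arbitrarily close to one, yet the sampler misses almost all of the target's mass. Polynomial running time therefore requires $\sigma^2\gtrsim d\sigma_0^2/\log d$, so the log-concave choice of $\sigma$ is optimal in the worst case up to a factor of order $\sqrt{\log d}$.

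## 1 Introduction

Markov chain Monte Carlo (MCMC) is fast on well-conditioned log-concave densities and can be exponentially slow on multimodal ones. It is natural to try to split a hard sampling problem into a sequence of log-concave ones. Saremi, Park and Bach (2024), abbreviated SPB, do this by **measurement accumulation**. For $X\sim p$, let $Y_m=X+N_m$ with independent $N_m\sim\mathcal N(0,\sigma^2I)$. Their sampler draws $Y_1,\dots,Y_n$ one at a time from
$$q_m:=p(y_m\mid y_{1:m-1}),$$
using an inner MCMC loop for each, and returns $\hat X=\mathbb E[X\mid Y_{1:n}]$. With exact draws, $\mathbb E\|\hat X-X\|^2\le\sigma^2d/n$. The number of measurements is thus proportional to $\sigma^2$, and one wants $\sigma$ as small as the inner loops allow.

SPB consider $X=Z+\mathcal N(0,\tau^2I)$ with $\|Z\|\le R$, and prove that every $q_m$ is strongly log-concave if $\sigma^2>R^2-\tau^2$. Their proof shows that an upper bound on the Hessian improves with $m$. It leaves open whether log-concavity itself is inherited from one measurement to the next. SPB also ask whether insisting on log-concavity is optimal.

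We study both questions under the weakest possible assumption. Call $p$ **log-concave at level $\sigma_0$** if $p*\mathcal N(0,\sigma_0^2I)$ is log-concave. If no such level exists, then even $q_1$ is never log-concave. Throughout, $\sigma\ge\sigma_0$ and
$$M:=\sigma^2/\sigma_0^2 .$$

Our results are organized as follows.

- In Section 2 we find the **exact threshold**. All $q_m$ are log-concave if $M\ge d$, and no smaller value suffices. Read literally, the principle of SPB holds for every target on the line and fails in every higher dimension.
- In Section 3 we prove an **upper bound** below the threshold. It suffices to take $O(M)$ measurements and to run each Langevin loop for time $O(e^{d/M}\log d)$.
- Section 4 contains the main result, a **matching lower bound**. With up to $e^{cd/M}$ measurements and inner loops of length up to $e^{cd/M}$, the output can be almost disjoint from the target.

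### 1.1 Related work

Measurement accumulation is **stochastic localization** (Eldan, 2013) observed at equally spaced times. Related reductions to log-concave sampling are due to Grenioux et al. (2024), Huang et al. (2024) and Wainwright (2026). Wainwright bounds the length of his chain in terms of worst-case posterior covariances at all the noise levels used. Section 2 determines what a bound at one level implies at the lower ones.

Bizeul (2023) calls a measure **tilt-stable** if its exponential tilts have uniformly bounded covariance. For log-concave measures, he shows that this property survives multiplication by a Gaussian factor, with a dimension-dependent loss. Our Lemma 1 is a short consequence of his recentering argument (his Lemma 38). What we add there is the extremal example for general measures. Anari et al. (2024) treat division by a Gaussian factor. Our upper bound uses the heat-flow map of Kim and Milman (2012), in the manner of Mikulincer and Shenfeld (2023).

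The closest **lower bound** is that of Xun and Price (2026). They show that any polynomial-query sampler using approximate scores needs $\tilde\Omega(\sqrt d)$ noise levels. Accuracy-dependent refinements appear in arXiv:2612.27482 and arXiv:2612.31494. We borrow their idea of a random codebook of random size. Our result differs in three ways.

**(I)** The chain visits $\Theta(M)$ noise levels of order $\sigma_0$, so their barrier corresponds to $M\approx\sqrt d$. Ours extends to $M\approx d/\log d$ and has the optimal exponent.

**(II)** Our scores are exact, and our smoothed target is globally log-concave.

**(III)** Our bound concerns Langevin-type inner loops, whereas theirs concerns all algorithms. Neither implies the other.

Other failures of local dynamics in high dimension are proved by Bandeira et al. (2022) and Cheng et al. (2024). Our construction uses the known gap between the noise level at which a **random lattice** looks flat (Micciancio and Regev, 2007; Ling et al., 2014) and the level at which it can be decoded (Poltyrev, 1994).

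**Notation.** We write $\phi_v$ for the density of $\mathcal N(0,vI)$, $\gamma$ for $\mathcal N(0,I)$, and $\Phi$ for the standard normal distribution function. Total variation, $\mathrm{TV}$, is half of the $L^1$ distance. The letter $C$ denotes universal constants.

## 2 The geometry of the conditional densities

For $t>0$ and $\theta\in\mathbb R^d$, define
$$p_{t,\theta}(dx)\propto e^{\theta\cdot x-t\|x\|^2/2}\,p(dx),\qquad \chi(t)=\sup_\theta\lambda_{\max}(\operatorname{cov}p_{t,\theta}).$$
The posterior given $y_{1:m}$ is $p_{t,\theta}$ with $t=m/\sigma^2$ and $\theta=\sigma^{-2}\sum_{k\le m}y_k$. As in SPB, differentiating twice gives
$$\nabla^2_{y_m}\log q_m=-\sigma^{-2}I+\sigma^{-4}\operatorname{cov}p_{t,\theta}.\tag{2.1}$$
Hence, whatever the history, $q_m$ is log-concave if and only if $\chi(m/\sigma^2)\le\sigma^2$. In particular, $p*\phi_{1/t}$ is log-concave if and only if $\chi(t)\le1/t$.

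SPB show that (2.1) decreases with $m$ in expectation, but not pointwise. The worst-case trace is also monotone.

**Lemma 1.** *For every probability measure $p$, the function $t\mapsto\sup_\theta\operatorname{tr}\operatorname{cov}p_{t,\theta}$ is nonincreasing.*

*Proof.* Fix $t,h>0$ and $\theta$. Let $\Lambda(\eta)=\log\int e^{\eta\cdot x-t\|x\|^2/2}p(dx)$, and let $\eta$ minimize the strongly convex function $\|\eta\|^2/2+h\Lambda(\eta)-\theta\cdot\eta$. Then $\theta=\eta+hw$, where $w=\nabla\Lambda(\eta)$ is the mean of $p_{t,\eta}$. Consequently
$$p_{t+h,\theta}\propto e^{-h\|x-w\|^2/2}\,p_{t,\eta}.$$
Reweighting by a decreasing function of $\|x-w\|^2$ cannot increase the mean of $\|x-w\|^2$. Therefore
$$\operatorname{tr}\operatorname{cov}p_{t+h,\theta}\le\int\|x-w\|^2dp_{t+h,\theta}\le\int\|x-w\|^2dp_{t,\eta}=\operatorname{tr}\operatorname{cov}p_{t,\eta}.\qquad\square$$

If $p$ is log-concave at level $\sigma_0$, then it is log-concave at all higher levels, by Prékopa's theorem. Together with Lemma 1, this gives
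$$\chi(t)\le 1/t\quad(t\le\sigma_0^{-2}),\qquad\chi(t)\le d\sigma_0^2\quad(t\ge\sigma_0^{-2}).\tag{2.2}$$

**Theorem 1 (The price of log-concavity).**

*(i) If $p$ is log-concave at level $\sigma_0$ and $\sigma\ge\sqrt d\,\sigma_0$, then every $q_m$ is log-concave.*

*(ii) If $\sigma_0\le\sigma<\sqrt d\,\sigma_0$, there is a finite mixture of Gaussians that is log-concave at level $\sigma_0$ and for which some $q_m$ is not log-concave, for any history.*

*Proof.* Part (i) follows from (2.1) and (2.2).

For (ii), scale so that $\sigma_0=1$, and choose $\epsilon\in(0,1)$ with $(1-\epsilon)^2d>\sigma^2$. Let $u=(1,\dots,1)/\sqrt d$ and $B=I-\epsilon uu^\top$. Let $\mu$ be the law of $B\zeta$, with $\zeta$ uniform on $\{\pm1\}^d$, and put $p\propto e^{\|x\|^2/2}\mu$.

Under $p_{1,\theta}$ the coordinates of $\zeta$ are independent, so $\operatorname{cov}p_{1,\theta}\preceq B^2\preceq I$. Thus $p$ is log-concave at level $1$. On the other hand,
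$$\|B\zeta\|^2=d-(2\epsilon-\epsilon^2)(u\cdot\zeta)^2$$
is minimized exactly at $\zeta=\pm(1,\dots,1)$. As $t\to\infty$, the measure $p_{t,0}$ therefore tends to the uniform law on $\pm(1-\epsilon)\sqrt d\,u$. So $\lambda_{\max}(\operatorname{cov}p_{m/\sigma^2,0})>\sigma^2$ for some $m$. Replacing $p$ by $p*\phi_{\tau^2}$ preserves log-concavity at level $1$, and for small $\tau$ it preserves this strict inequality. $\square$

### 2.1 Example: Mixture of two Gaussians

Log-concavity can be lost at the second measurement. Take $\sigma=1$ and the mixture $p\propto\delta_0+2^{d/2}\mathcal N(0,I)$, whose first component is degenerate. Then
$$p_{t,\theta}=(1-w)\delta_0+w\,\mathcal N\Big(\frac{\theta}{1+t},\frac{I}{1+t}\Big),\qquad\frac w{1-w}=\Big(\frac2{1+t}\Big)^{d/2}e^{\|\theta\|^2/(2+2t)}.$$
The largest eigenvalue of its covariance is $\frac w{1+t}+w(1-w)\frac{\|\theta\|^2}{(1+t)^2}$.

At $t=1$ we have $1-w\le e^{-\|\theta\|^2/4}$, so this eigenvalue is at most $1/2+1/e$. Hence $q_1$ is strongly log-concave, uniformly in $d$. At $t=2$ and $\|\theta\|^2=3d\log\frac32$, the eigenvalue is $\frac16+\frac d{12}\log\frac32$. Hence $q_2$ is not log-concave when $d\ge25$.

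**Remark 1.** Here the obstruction has exponentially small mass, and a sampler may ignore it. Theorem 1 alone therefore does not show that small $\sigma$ harms the algorithm. That is the subject of the next two sections.

## 3 Chain of Langevin diffusions

We study the following form of the SPB sampler. Since $q_1$ is log-concave, we grant it an exact first draw.

**Algorithm 1 (one measurement at a time).**

1. Draw $Y_1\sim q_1$.
2. For $m=2,\dots,n$, choose a starting point $Y_m^{(0)}$, run an inner loop with invariant law $q_m$, and call its endpoint $Y_m$.
3. Return $\hat X=\hat x(Y_{1:n})$, where $\hat x(y_{1:n})=\mathbb E[X\mid y_{1:n}]$.

By the *Langevin loop of length $T$* we mean the diffusion $dY=\sigma^2\nabla\log q_m(Y)\,ds+\sqrt2\,\sigma\,dW$, run for time $T$.

**Proposition 1.** *If $p$ is log-concave at level $\sigma_0$, then for all $m\ge2$, all histories, and all smooth densities $\nu$,*
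$$\mathrm{KL}(\nu\,\|\,q_m)\le\sigma^2e^{d/M}\int\Big\|\nabla\log\frac{\nu}{q_m}\Big\|^2d\nu .$$

**Theorem 2 (Upper bound).** *Let $p$ be log-concave at level $\sigma_0$, and let $\varepsilon\in(0,1)$ and $D\ge1$. Suppose that $\mathbb E\|Y^{(0)}_m-Y_m\|^2\le D\sigma^2$ when $Y_{1:m}$ has its exact law. With Langevin loops of length*
$$T=1+2e^{d/M}\log\big(n\sqrt{dD}/\varepsilon\big),$$
*the measurements produced by Algorithm 1 are within $\varepsilon$ of $p(y_{1:n})$ in total variation.*

The proofs are in Appendix A. Starting from the previous measurement gives $D=2d$ for every target. If $n=\lceil400M/\varepsilon\rceil$, Markov's inequality then couples the output to $X\sim p$ so that
$$\mathbb P\big(\|\hat X-X\|<\sigma_0\sqrt d/20\big)\ge1-2\varepsilon.\tag{3.1}$$

## 4 A matching lower bound

Can the factor $e^{d/M}$ be avoided on typical runs? We show that it cannot. Scale so that $\sigma_0=1$ and $\sigma^2=M$. The following definition treats several inner loops at once.

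**Definition 1 (Budget).** A Markov kernel $Q$ with invariant law $q_m$ has *budget $T$* if, for $Y\sim q_m$, $Y'\sim Q(Y,\cdot)$, and every bounded Lipschitz $f$,
$$\mathbb E\,(f(Y')-f(Y))^2\le2T\sigma^2\int\|\nabla f\|^2dq_m .$$

The Langevin loop of length $T$ has budget $T$, by the spectral theorem and $1-e^{-x}\le x$. Now consider any process with $dY=\sigma V\,ds$ that preserves $q_m\otimes\gamma$, run for time $t$ from a fresh velocity $V\sim\gamma$. It has budget $t^2/2$, by Cauchy–Schwarz applied to $\int_0^t\sigma\nabla f(Y_s)\cdot V_s\,ds$. This covers underdamped Langevin diffusion with any friction, and exact Hamiltonian Monte Carlo.

We also need to specify the starting points. For the Gaussian target $g=\mathcal N(0,I)$, the posterior is $\mathcal N(z_m,s_mI)$, where
$$z_m=\frac{y_1+\dots+y_m}{M+m},\qquad s_m=\frac M{M+m}.$$

- The *predictive start* is $Y_m^{(0)}\sim g(y_m\mid y_{1:m-1})=\mathcal N(z_{m-1},(M+s_{m-1})I)$. Theorem 2 applies to it with $D=4d+\mathbb E\|X\|^2/\sigma^2$.
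- More generally, a *start rule* draws $Y_m^{(0)}$ from a law that depends on the history but not on $p$. Given Langevin lengths $T_m$, we call the rule *stable* if $\mathbb E\|Y_m^{(0)}-z_{m-1}\|\le10\sigma\sqrt d$ for all $m$ when the algorithm is run on $g$.

SPB try two start rules: the previous measurement, and a fresh draw from $\mathrm{Unif}([-1,1]^d)+\mathcal N(0,\sigma^2I)$. Both are stable for all lengths (Appendix B.5).

**Theorem 3 (Lower bound).** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $1\le M\le cd$, $N=e^{cd/M}$, and $n\le N$. Consider Algorithm 1 in either of two settings:*

*(a) the predictive start, with arbitrary inner loops of budget at most $N$, which may depend on $p$ and on the history;*

*(b) a given stable start rule, with Langevin loops of given lengths $T_m\le N$, provided also that $M\le cd/\log^4d$.*

*Then there are a smooth positive density $p$ and a set $A$ such that $p*\phi_1$ is strongly log-concave with condition number at most $1+\varepsilon$, and*
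$$p(A)\ge1-\varepsilon,\qquad\mathbb P\big(\operatorname{dist}(\hat X,A)\ge\sqrt d/20\big)\ge1-\varepsilon .$$

**Remark 2.** For $\varepsilon<1/4$, the output is at total variation distance at least $1-2\varepsilon$ and at 2-Wasserstein distance $\Omega(\sqrt d)$ from $p$, and (3.1) fails. With the predictive start and $\mathbb E\|X\|^2=O(d)$, which our target satisfies, Theorems 2 and 3 therefore match. Polynomial $n$ and $T$ guarantee (3.1) if and only if $\sigma^2=\Omega(d\sigma_0^2/\log d)$.

### 4.1 Example: Mixture of Gaussians on a random lattice

Fix $\delta\in(0,1/2]$ and $\tau=1/10$. Draw $v_*$ with $\log v_*$ uniform on $[\log\frac1{16},\log\frac18]$, and set $\rho=(2\pi ev_*)^{-d/2}$. Let $\mathcal L$ be a Haar-random lattice of covolume $1/\rho$, and let $\mathcal C$ be a uniformly random translate of $\mathcal L$. Define
$$R_v(x)=\delta+\frac{1-\delta}{\rho}\sum_{a\in\mathcal C}\phi_v(x-a),\qquad p=\frac{\phi_1R_{\tau^2}}{Z},\qquad A=\{x:\operatorname{dist}(x,\mathcal C)\le\sqrt d/8\}.$$
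Since $R_v*\phi_s=R_{v+s}$, the normalizing constant is $Z=R_{1+\tau^2}(0)$. With $v_m=s_m+\tau^2$, we also have
$$p(y_{1:m})=g(y_{1:m})\,\frac{R_{v_m}(z_m)}Z,\qquad\hat x(y_{1:m})=z_m+s_m\nabla\log R_{v_m}(z_m).\tag{4.1}$$

The target is a Gaussian background of weight about $\delta$, together with narrow bumps near the points of $\mathcal C$. We will show that the sampler behaves as if only the background were present. In the next three lemmas, probabilities and expectations are over $(v_*,\mathcal C)$. Their proofs are in Appendix B.

**Lemma 2.** *As $d\to\infty$ with $\delta$ fixed, each of the following holds with probability $1-o(1)$, uniformly in $M\ge1$, $n$, and a fixed $y_{1:n}$:*

*(i) $\sup_{x,\,v\ge0.51}|R_v(x)-1|=o(1)$ and $\sup_y\|\nabla^2\log(p*\phi_1)(y)+I/2\|=o(1)$;*

*(ii) $p(A)\ge1-2\delta$;*

*(iii) $\operatorname{dist}(\hat x(y_{1:n}),A)\ge\sqrt d/20$.*

Next, assume $M\le d$, and fix a step $m$ and a history. Use the coordinate $\xi=(y_m-z_{m-1})/\sqrt{M+s_{m-1}}$. In this coordinate the predictive start is $\gamma$, and (4.1) gives
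$$q_m=H\gamma/\bar H,\qquad H(\xi)=R_{v_m}\big(z_{m-1}+\sqrt{s_{m-1}-s_m}\;\xi\big),\qquad\bar H=\int H\,d\gamma .$$
For $2\le K\le d/10$, put
$$\omega_m(K)=e^{-K/8}+\frac Kd\,\mathbf 1\{m\le50M\}.$$

The key lemma says that an inner loop barely changes $\gamma$, even with an exponentially large budget.

**Lemma 3.** *Let $90\sqrt{d/M}\le K\le d/10$ and $T\ge1$. There is a random variable $\mathcal E_m$ such that $\mathrm{TV}(\gamma Q,\gamma)\le\mathcal E_m$ for every $Q$ of budget $T$, and*
$$\mathbb E\,\mathcal E_m\le\frac C\delta\Big(\omega_m(K)+\sqrt T\,\exp\Big(-\frac{K^2M}{32400\,d}\Big)\Big).$$

For other starts, let $P_t$ be the semigroup generated by $L=\Delta-\xi\cdot\nabla+\nabla\log H\cdot\nabla$. Let $\gamma_t=\mathcal N(e^{-t}\xi_0,(1-e^{-2t})I)$, which is the law $P_t(\xi_0,\cdot)$ would have if $H$ were constant.

**Lemma 4.** *For fixed $\xi_0$, $t\ge0$, and $2\le K\le d/10$,*
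$$\mathbb E\,\mathrm{TV}(P_t(\xi_0,\cdot),\gamma_t)\le\frac{C\,\omega_m(K)}\delta\Big(\frac{\|\xi_0\|+(1+t)\sqrt d}{\sqrt M}+\frac{td}{MK^2}\Big).$$

### 4.2 Proof of Theorem 3

Suppose two procedures generate $Y_{1:n}$ sequentially, with kernels $\kappa_m$ and $\kappa'_m$. Coupling them maximally at each step shows that their joint laws satisfy
$$\mathrm{TV}\le\sum_{m\le n}\mathbb E\,\mathrm{TV}\big(\kappa_m(\cdot\mid Y_{1:m-1}),\kappa'_m(\cdot\mid Y_{1:m-1})\big),\tag{4.2}$$
where the history is drawn from the second procedure. We apply this with a *reference run* that is independent of $(v_*,\mathcal C)$. Lemmas 2–4 then apply conditionally on that run.

Take $\delta=\varepsilon/2$, and let $\lambda\in(0,1/16]$ be fixed later. Below, $o(1)$ denotes a quantity that tends to zero as $c\to0$ with $\delta,\lambda$ fixed, uniformly in the other parameters. Note that $d\ge d/M\ge1/c$. By (4.1) and Lemma 2(i), the term $m=1$ in (4.2) has expectation $o(1)$.

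*Setting (a).* The reference run is $Y_{1:n}\sim g(y_{1:n})$. Its kernel at each step is $\gamma$, while that of the algorithm is $\gamma Q$. Apply Lemma 3 with $T=N$ and $K=\lambda d/M$, which is admissible for small $c$. This gives
$$\sum_{m=2}^n\mathbb E\,\mathcal E_m\le\frac C\delta\Big(50\lambda+Ne^{-\lambda d/(8M)}+N^{3/2}e^{-\lambda^2d/(32400M)}\Big)\le\frac{C\lambda}\delta+o(1).\tag{4.3}$$

*Setting (b).* The reference run is the same algorithm applied to $g$. Given the starting point $\xi_0$, the two kernels are $P_t(\xi_0,\cdot)$ and $\gamma_t$, where $t=T_mM/(M+s_{m-1})$. Stability gives $\mathbb E\|\xi_0\|\le10\sqrt d$.

Choose a time $t_0\ge1$. If $t\le t_0$, use Lemma 4 directly. If $t>t_0$, use the bound $\mathrm{TV}(\gamma_s,\gamma)\le e^{-s}(\|\xi_0\|+\sqrt d)$ for $s\ge1$, which follows from Pinsker's inequality. Since $P_{t-t_0}$ has budget at most $N$, we get
$$\mathrm{TV}(P_t(\xi_0,\cdot),\gamma_t)\le\mathrm{TV}(P_{t_0}(\xi_0,\cdot),\gamma_{t_0})+2e^{-t_0}(\|\xi_0\|+\sqrt d)+\mathcal E_m .$$
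The terms $\mathcal E_m$ are summed by (4.3). For the other terms we distinguish two ranges.

- For $m\le50M$, take $t_0=2\log d$, and use Lemma 4 with $K=\lambda^{-1}\log d$. Then $\omega_m(K)\le2K/d$. These steps contribute at most
$$\frac C\delta\Big(\frac{\log^2d}\lambda\sqrt{\frac Md}+\lambda\Big)+\frac C{\sqrt d}\le\frac{C\lambda}\delta+o(1).$$
- For $m>50M$, take $t_0=d$ and $K=d/10$. These steps contribute at most $CN\delta^{-1}d^{3/2}e^{-d/80}=o(1)$.

*Choice of the lattice.* In either setting, condition on $(v_*,\mathcal C)$. The probability that $\operatorname{dist}(\hat X,A)<\sqrt d/20$ is at most the sum of the bounds just used in (4.2), plus the probability that $\operatorname{dist}(\hat x(Y_{1:n}),A)<\sqrt d/20$ in the reference run. In setting (a), this total does not depend on the inner loops.

By Lemma 2(iii), the total has expectation at most $C\lambda/\delta+o(1)$. Choose $\lambda$ so that $C\lambda/\delta\le\varepsilon/4$. By Markov's inequality, the total is at most $\varepsilon$ with probability at least $3/4-o(1)$. For small $c$, some realization therefore satisfies this bound together with Lemma 2(i) and (ii). It has all the required properties. $\square$

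## 5 Conclusion

Log-concavity at level $\sigma_0$ guarantees a fully log-concave chain exactly when $\sigma\ge\sqrt d\,\sigma_0$. Below this threshold, the worst-case cost of the chain grows as $\exp(\Theta(d\sigma_0^2/\sigma^2))$. Within polynomial time, giving up log-concavity reduces $\sigma^2$ by only a logarithmic factor.

There are two limitations. **(I)** The lower bound concerns inner loops that preserve the conditional law exactly. We do not analyze time discretization, and we make no claim about arbitrary algorithms with access to the scores. **(II)** The constants in the two exponents differ, and for general start rules we require $M\lesssim d/\log^4d$.

## A Proofs for Section 3

### A.1 Proposition 1

Let $\mu$ be the posterior given $y_{1:m-1}$, and put $t=(m-1)/\sigma^2$ and $\mu_u=\mu*\phi_u$. Then $q_m=\mu_{\sigma^2}$. By (2.2), $\chi(s)\le\bar\chi(s):=1/s+d\sigma_0^2$. As in (2.1),
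$$-u^{-1}I\preceq\nabla^2\log\mu_u\preceq\big(-u^{-1}+u^{-2}\bar\chi(t+1/u)\big)I .$$
The flow $dx/du=-\frac12\nabla\log\mu_u(x)$ is therefore globally defined, and it transports the measures $\mu_u$ to one another. Run it backwards from $u=U$ to $u=\sigma^2$. By Grönwall's inequality, the resulting map has Lipschitz constant at most
$$\frac\sigma{\sqrt U}\exp\Big(\frac12\int_t^{t+1/\sigma^2}\bar\chi\Big)=\frac\sigma{\sqrt U}\Big(\frac m{m-1}\,e^{d/M}\Big)^{1/2}.$$

After scaling by $U^{-1/2}$, the measure $\mu_U$ tends to $\gamma$ in total variation. So $q_m$ is a total variation limit of images of $\gamma$ under maps with squared Lipschitz constant at most $2\sigma^2e^{d/M}$. The Gaussian log-Sobolev inequality passes to these images, and then to the limit. This is the stated bound. $\square$

### A.2 Theorem 2

We use the following estimate of Bobkov, Gentil and Ledoux (2001). If $\nabla^2\log q\preceq\kappa I$ with $\kappa>0$, then the semigroup generated by $\Delta+\nabla\log q\cdot\nabla$ satisfies
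$$\mathrm{KL}(\nu P_1\,\|\,q)\le\frac{\kappa\,W_2(\nu,q)^2}{2(1-e^{-2\kappa})}\le\Big(\frac14+\frac\kappa2\Big)W_2(\nu,q)^2 .$$

In the coordinate $y/\sigma$, (2.1) and (2.2) allow $\kappa=d$. Averaged over exact histories, the divergence from $q_m$ at time $1$ is thus at most $dD$. By Proposition 1, it then decays at rate $e^{-d/M}$. Pinsker's and Jensen's inequalities bound the mean total variation error of each step by
$$\sqrt{dD}\,\exp\big(-(T-1)e^{-d/M}/2\big)=\varepsilon/n.$$
Summing by (4.2) completes the proof. $\square$

## B Proofs for Section 4

### B.1 Moment estimates

Siegel's theorem (1945) states that, for $d\ge2$ and measurable $F\ge0$, a Haar-random lattice of covolume $1/\rho$ satisfies $\mathbb E\sum_{w\in\mathcal L\setminus0}F(w)=\rho\int F$. Averaging first over the translation, we obtain, conditionally on $v_*$,
$$\mathbb E\sum_{a\in\mathcal C}F(a)=\rho\int F,\qquad\mathbb E\sum_{a\ne a'\in\mathcal C}F(a,a')=\rho^2\iint F.\tag{B.1}$$
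We also use the Chernoff bound $\gamma(\|G\|^2\ge1.4d)\le e^{-d/32}$.

Fix $m$ and $z_m$, and define
$$G_a=\frac{z_m-a}{\sqrt{v_m}},\qquad\ell(G)=\frac d2\log\frac{v_*}{v_m}+\frac{d-\|G\|^2}2,\qquad\ell_a=\ell(G_a).$$
Then $H=\delta+(1-\delta)\sum_ae^{\ell_a}$. As a function of $\xi$,
$$G_a(\xi)=G_a(0)+\alpha\xi,\qquad\alpha^2=(s_{m-1}-s_m)/v_m\le100/M.$$
By (B.1), conditionally on $v_*$,
$$\mathbb E\sum_ae^{\ell_a}F(G_a)=\int F\,d\gamma,\qquad\operatorname{Var}\sum_ae^{\ell_a}F(G_a)=\int e^{\ell}|F|^2d\gamma.\tag{B.2}$$
For vector-valued $F$, variance means the trace of the covariance. In particular, $\mathbb EH=\mathbb E\bar H=1$.

Call $a$ *light* if $\ell_a<-K$, *critical* if $|\ell_a|\le K$, and *heavy* if $\ell_a>K$. Write $\omega=\omega_m(K)$, and let $\|F\|_2$ be the norm in $L^2(\gamma)$.

**Lemma 5.** *Let $2\le K\le d/10$, and let $F\in L^2(\gamma)$ be deterministic.*

*(i) $\mathbb E\sum_{\rm critical}e^{\ell_a}|F(G_a)|\le6\omega\|F\|_2$.*

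*(ii) Given $v_*$, the sum $S_F=\sum_{\rm light}e^{\ell_a}F(G_a)$ has variance at most $e^{-K}\|F\|_2^2$. Its mean has norm at most $\|F\|_2$, and is zero if $F$ is odd.*

*(iii) The expected number of heavy points is at most $e^{-K}$.*

*Proof.* Parts (ii) and (iii) follow directly from (B.2). The left side of (i) equals $\mathbb E[|F(G)|\mathbf 1\{|\ell(G)|\le K\}]$, where $G\sim\gamma$ is independent of $v_*$.

Given $G$, the variable $\ell(G)$ is uniform on an interval of length $\frac d2\log2$. So $\mathbb P(|\ell(G)|\le K\mid G)\le6K/d$, which settles the case $m\le50M$.

If $m>50M$, then $v_m<1/32\le v_*/2$. In this case $\ell(G)\le K$ forces $\|G\|^2\ge1.4d$. Cauchy–Schwarz gives the bound $e^{-d/64}\|F\|_2\le\omega\|F\|_2$. $\square$

Put $r=\delta+(1-\delta)\mathbb E[S_1\mid v_*]$. This number lies in $[\delta,1]$ and does not depend on $\xi$. For any cutoff $f\in[0,1]$, possibly depending on the lattice,
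$$|Hf-r|\le\big|S_1-\mathbb E[S_1\mid v_*]\big|+\sum_{\rm critical}e^{\ell_a}+(1-f)+f\sum_{\rm heavy}e^{\ell_a}.$$
Hence, at every fixed $\xi$,
$$\mathbb E|Hf-r|\le7\omega+\mathbb E(1-f)+\mathbb E\Big[f\sum_{\rm heavy}e^{\ell_a}\Big].\tag{B.3}$$

### B.2 Lemma 2

*(i)* Let $v=0.51$. By Poisson summation, $|R_v-1|$, $\|\nabla R_v\|$ and $\|\nabla^2R_v\|$ are everywhere at most
$$\eta=\sum_{w\in\mathcal L^*\setminus0}(1+4\pi^2\|w\|^2)\,e^{-2\pi^2v\|w\|^2}.$$
The dual lattice $\mathcal L^*$ is Haar-random with covolume $\rho$. Siegel's theorem gives
$$\mathbb E[\eta\mid v_*]=(1+d/v)(ev_*/v)^{d/2}\le(1+2d)(e/4)^{d/2}\to0.$$
The bound on $|R_v-1|$ extends to larger $v$ by convolution, so in particular $Z=1+o(1)$. The Hessian bound follows from $(p*\phi_1)(y)=\phi_2(y)R_{0.51}(y/2)/Z$.

*(ii)* We have
$$Z\,p(A^c)\le\delta+\int\phi_1(x)\,\rho^{-1}\sum_a\phi_{\tau^2}(x-a)\,\mathbf 1\{\|x-a\|>\sqrt d/8\}\,dx.$$
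By (B.1), the integral has expectation $\gamma(\|G\|>1.25\sqrt d)\le e^{-d/32}$. Now apply Markov's inequality and (i).

*(iii)* A ball of radius $\sqrt d/5$ has volume at most $(2\pi e/25)^{d/2}$. By (B.1), $\operatorname{dist}(z_n,\mathcal C)\ge\sqrt d/5$ except with probability $(16/25)^{d/2}$. By (4.1) and $s_n\le\sqrt{v_n}$,
$$\|\hat x-z_n\|\le\delta^{-1}\Big\|\sum_ae^{\ell_a}G_a\Big\|.$$
Apply Lemma 5 with $K=\sqrt d$ and $F(G)=G$. With probability $1-o(1)$ there is no heavy point. The sum over the other points has expected norm at most $7\omega\sqrt d=o(\sqrt d)$. Thus $\|\hat x-z_n\|\le\sqrt d/40$ with probability $1-o(1)$. The claim follows from $\frac15-\frac18-\frac1{40}=\frac1{20}$. $\square$

### B.3 Lemma 3

We construct a cutoff $f$ such that $Hf\gamma$ is close to $r\gamma$ and is almost invariant under every kernel of budget $T$.

**The cutoff.** Define $u$ by $1+2u=K\sqrt{M/d}/30$. The hypothesis on $K$ gives $u\ge K\sqrt{M/d}/90$, so
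$$\beta:=\Phi(-u)\le\exp\Big(-\frac{K^2M}{16200\,d}\Big).$$
For each $a$, put
$$D_a(\xi)=\operatorname{dist}(\xi,\{\ell_a\le0\}),\qquad w_a=\int e^{\ell_a}d\gamma,\qquad\nu_a=e^{\ell_a}\gamma/w_a .$$
Then $\mathbb E\sum_aw_a=1$, and $\nu_a$ is Gaussian with covariance $(1+\alpha^2)^{-1}I\preceq I$.

Call $a$ a *trap* if $\nu_a(D_a\le1)\le\beta$. Given $v_*$ and the history, this property depends only on $a$, and not on the other lattice points. If $a$ is not a trap, the Gaussian isoperimetric inequality gives
$$\nu_a(D_a>1+2u)\le1-\Phi(-u+2u)=\beta.$$
Let $f=\min_{\text{traps }a}(1-D_a)_+$, with $f=1$ if there is no trap. The sets $\{\ell_a>0\}$ form a locally finite family of balls, and $f$ is 1-Lipschitz.

**Closeness to $r\gamma$.** The quantity $1-f$ is at most the number of points with $\ell_a>0$. Lemma 5(i) and (iii) therefore give $\mathbb E(1-f)\le7\omega$.

Next, suppose $D_a(\xi)\le1+2u$ and $\|G_a(\xi)\|\le2\sqrt d$. Then $\{\ell\le0\}$ is within distance $\alpha(1+2u)\le K/(3\sqrt d)$ of $G_a(\xi)$. Hence
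$$\ell_a(\xi)\le\frac{2K}3+\frac{K^2}{18d}<K,$$
and $a$ is not heavy. Also, $f>0$ implies $D_a<1$ for every trap. It follows that
$$f\sum_{\rm heavy}e^{\ell_a}\le\sum_{\rm traps}e^{\ell_a}\mathbf 1\{D_a\le1\}+\sum_{\text{non-traps}}e^{\ell_a}\mathbf 1\{D_a>1+2u\}+\sum_ae^{\ell_a}\mathbf 1\{\|G_a\|>2\sqrt d\}.$$
Integrated against $\gamma$, the right side has expectation at most $2\beta+e^{-d/32}\le2\beta+\omega$. By (B.3),
$$\mathbb E\int|Hf-r|\,d\gamma\le15\omega+2\beta.\tag{B.4}$$

**The gradient of the cutoff.** Let $I_a$ indicate that $a$ is a trap and $0<D_a<1$. Almost everywhere, $\|\nabla f\|^2\le\sum_aI_a$. For each $a$,
$$H\le e^{\ell_a}+\delta+(1-\delta)\sum_{a'\ne a}e^{\ell_{a'}}.$$
The pair formula in (B.1) gives $\mathbb E\sum_aI_a\sum_{a'\ne a}e^{\ell_{a'}}=\mathbb E\sum_aI_a$. Moreover, $e^{\ell_a}>1$ whenever $I_a=1$. Therefore
$$\mathbb E\int H\|\nabla f\|^2d\gamma\le\mathbb E\sum_a\int I_a\,(e^{\ell_a}+1)\,d\gamma\le2\,\mathbb E\sum_{\rm traps}w_a\,\nu_a(D_a\le1)\le2\beta.\tag{B.5}$$

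**Almost invariance.** Let $Q$ have budget $T$, and let $(\xi,\xi')$ be a stationary transition. The budget inequality holds in the coordinate $\xi$ with $\sigma^2$ replaced by $1$, because $\sigma^2\le M+s_{m-1}$. For $|h|\le1$, stationarity gives
$$\int h\,d\big((fq_m)Q-fq_m\big)=\mathbb E\big[(f(\xi)-f(\xi'))\,h(\xi')\big]\le\Big(2T\int\|\nabla f\|^2dq_m\Big)^{1/2},$$
where the expectation is over the transition. Multiply by $\bar H$, and use that $Q$ contracts the $L^1$ norm of signed measures. This yields
$$r\,\|\gamma Q-\gamma\|_1\le2\int|Hf-r|\,d\gamma+\Big(2T\bar H\int H\|\nabla f\|^2d\gamma\Big)^{1/2}.$$
Define $\mathcal E_m$ as the right side divided by $2\delta$. By (B.4), (B.5), Cauchy–Schwarz and $\mathbb E\bar H=1$,
$$\mathbb E\,\mathcal E_m\le\delta^{-1}\big(15\omega+2\beta+\sqrt{T\beta}\big).\qquad\square$$

### B.4 Lemma 4

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. This time take $f=\psi(K^{-1}\log H)$, and define
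$$E_1=\{H\le e^{K/2}\},\qquad E_2=\{e^{K/4}\le H\le e^{K/2}\}.$$
There is no heavy point on $E_1$, because $\delta\le1/2$ and $K\ge2$. Also, $\mathbb P(H\ge e^{K/4})\le e^{-K/4}$. By (B.3),
$$\mathbb E|Hf-r|\le8\omega\quad\text{at every fixed }\xi.\tag{B.6}$$

**An approximate solution.** Let $k_s=d\gamma_s/d\gamma$ and $\mu_s=Hf\gamma_s$, identifying measures with their densities. We have
$$\partial_sk_s=(\Delta-\xi\cdot\nabla)k_s,\qquad L^*\mu_s=H\gamma\,L(fk_s),\qquad L\log H=\frac{\Delta H-\xi\cdot\nabla H}H.$$
So the residual $b_s=\partial_s\mu_s-L^*\mu_s$ equals
$$b_s=-\gamma_s\Big[\Big(\psi+\frac{2\psi'}K\Big)\nabla H\cdot\nabla\log k_s+\frac{\psi'}K\,(\Delta H-\xi\cdot\nabla H)+\frac{\psi''}{K^2}\frac{\|\nabla H\|^2}H\Big],$$
where $\psi$ and its derivatives are evaluated at $K^{-1}\log H$.

The function $H$ is smooth, periodic and at least $\delta$, so all derivatives of $\log H$ are bounded. For a smooth test function $h$, we may thus differentiate $s\mapsto\int P_{t-s}h\,d\mu_s$ and integrate by parts. Since $\mu_s\to(Hf)(\xi_0)\,\delta_{\xi_0}$ as $s\to0$, this gives
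$$r\,\|P_t(\xi_0,\cdot)-\gamma_t\|_1\le|(Hf)(\xi_0)-r|+\int|Hf-r|\,d\gamma_t+\int_0^t\|b_s\|_1ds.\tag{B.7}$$

**The residual.** Differentiation and Cauchy–Schwarz give
$$\nabla H=-(1-\delta)\alpha\sum_ae^{\ell_a}G_a,\qquad\Delta H=(1-\delta)\alpha^2\sum_ae^{\ell_a}(\|G_a\|^2-d),\qquad\frac{\|\nabla H\|^2}H\le\alpha^2\sum_ae^{\ell_a}\|G_a\|^2 .$$
On $E_1$, only light and critical points occur. Lemma 5(i) bounds the critical parts. By Lemma 5(ii), the light part of the first sum is centered, and for any $F$,
$$\mathbb E[\mathbf 1_{E_2}|S_F|]\le\mathbb P(E_2)^{1/2}(\mathbb E|S_F|^2)^{1/2}\le\sqrt2\,e^{-K/8}\|F\|_2.$$
Hence, for fixed $\xi$ and any deterministic vector $x$,
$$\mathbb E[\mathbf 1_{E_1}|\nabla H\cdot x|]\le C\omega\alpha\|x\|,\qquad\mathbb E[\mathbf 1_{E_2}|\Delta H|]\le C\omega\alpha^2\sqrt d,\qquad\mathbb E\Big[\mathbf 1_{E_2}\frac{\|\nabla H\|^2}H\Big]\le C\omega\alpha^2d .$$
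The factor $\psi$ vanishes outside $E_1$, and its derivatives vanish outside $E_2$. Therefore
$$\mathbb E\|b_s\|_1\le C\omega\Big(\alpha\int(\|\nabla\log k_s\|+\|\xi\|)\,d\gamma_s+\alpha^2\sqrt d+\frac{\alpha^2d}{K^2}\Big).$$

Write $\xi=e^{-s}\xi_0+\sqrt{1-e^{-2s}}\,G$ with $G\sim\gamma$. Then $\nabla\log k_s=e^{-s}\xi_0-e^{-2s}(1-e^{-2s})^{-1/2}G$, and so
$$\int_0^t\!\!\int(\|\nabla\log k_s\|+\|\xi\|)\,d\gamma_s\,ds\le2\|\xi_0\|+(1+t)\sqrt d .$$
Insert these bounds and (B.6) into (B.7). The lemma follows from $r\ge\delta$, $\alpha\le10/\sqrt M$ and $1\le M\le d$. $\square$

### B.5 Stability of the two start rules

On the target $g$, a Langevin loop produces
$$Y_m-z_{m-1}=e^{-t}(Y_m^{(0)}-z_{m-1})+W_m,$$
where $W_m$ is independent and centered, with $\mathbb E\|W_m\|^2\le2\sigma^2d(1-e^{-2t})$. The exact first draw corresponds to $t=\infty$. Also, $z_m=z_{m-1}+(Y_m-z_{m-1})/(M+m)$.

Suppose $Y_m^{(0)}=Y_{m-1}$. Since $\|Y_m-z_m\|\le\|Y_m-z_{m-1}\|$, induction gives $\mathbb E\|Y_m-z_m\|^2\le2\sigma^2d$ for all $m$.

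Suppose instead that $Y_m^{(0)}$ is the fresh draw used by SPB. Then
$$z_m=\Big(1-\frac{e^{-t}}{M+m}\Big)z_{m-1}+\frac{e^{-t}Y_m^{(0)}+W_m}{M+m}.$$
The last numerator is centered and independent of the past, with second moment at most $2\sigma^2d$. Hence $\mathbb E\|z_m\|^2\le2Md\sum_{k\ge1}(M+k)^{-2}\le2d$, and $\mathbb E\|Y_m^{(0)}-z_{m-1}\|^2\le4\sigma^2d$. Both rules are therefore stable. $\square$
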